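# The Distance between Separable and Random Perturbations of Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely random payoff shocks can reproduce the choice probabilities generated by a smooth, strictly convex, additively separable perturbation of payoffs. Independent shocks always come within total variation distance $\delta^*\approx 0.2823$, whatever the payoffs and the number of strategies. In the limit of many strategies, no shocks, however correlated, improve on this constant for Harsanyi's logarithmic perturbation or for any Tsallis entropy other than Shannon's. We characterize the symmetric separable perturbations with this property, and we determine which weighted entropies can be reproduced without error.

## 1. Introduction

Models of evolution and learning in games smooth best responses in two ways. In the first, the payoff to each pure strategy receives a random shock (Harsanyi (1973a), Fudenberg and Kreps (1993)). In the second, a convex function $V$ is subtracted from the payoff to each mixed strategy (Harsanyi (1973b), Fudenberg and Levine (1998)). The functions $V$ in common use are *separable*, with one term for each pure strategy. Entropy, Harsanyi's logarithmic perturbation, and the Tsallis entropies are examples.

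Hofbauer and Sandholm (2001, Theorem 2.2; 2002) showed that the first construction is a special case of the second, and used this fact to prove global convergence of stochastic fictitious play in several classes of games. They also showed that the converse fails: with four or more strategies, no distribution of shocks generates the choice probabilities of the logarithmic perturbation (2001, Proposition 2.3).

Further failures have since been found. Feng, Li, and Wang (2015) show that the two constructions are equivalent only when there are two strategies. Kim and Tewari (2019) extend the counterexample to Tsallis entropies, and a recent preprint (arXiv:2612.17151) shows that the Tsallis entropy of index $3/2$ can be derived from shocks with four strategies but not with five. Fudenberg, Iijima, and Strzalecki (2015) and Ruan, Li, Murthy, and Natarajan (2022) show that separable models and random utility models of choice from menus are not nested. These results concern exact equality. They do not say whether the unavoidable error is negligible, or whether it can approach its largest conceivable value of one.

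In this paper we find the size of the error. We consider separable perturbations whose terms have continuous, positive second derivatives. For every such perturbation, we construct independent shocks whose choice probabilities lie within total variation distance

$$\delta^*=\max_{0<s<1}\; s\left(1-(1-s)^{(1-s)/s}\right)\approx 0.2823$$

of the desired ones at every payoff vector. Other independent shocks give each strategy at least $1/e$ times its desired probability.

Our main result is a matching lower bound. As the number of strategies grows, neither constant can be improved for the logarithmic perturbation, even by correlated shocks. Thus Hofbauer and Sandholm's counterexample is asymptotically as bad as a separable counterexample can be. Among perturbations $\sum_i v(y_i)$, this worst case occurs exactly when $v'$ fails to behave like a logarithm, in a coarse sense defined below. In particular, it occurs for every Tsallis entropy other than Shannon's, however close its index is to one.

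We also locate the boundary of exact equality for the weighted entropies $\sum_i\varepsilon_i y_i\ln y_i$. These can be derived from shocks if and only if $\sum_i(1-\varepsilon_{\min}/\varepsilon_i)\le 2$.

The upper bound is elementary and has several relatives. For Tsallis entropies of index below one, our shocks have the Fréchet tails used in bandit problems by Kim and Tewari (2019) and Honda, Ito, and Tsuchiya (2023). The threshold argument is familiar from contention resolution, where Fu *et al.* (2021) obtain an optimal constant of $1/e$ for a different, online selection problem. Comparisons of *values*, rather than choice probabilities, are governed by the constant $e/(e-1)$; see Agrawal, Ding, Saberi, and Ye (2012) and Devanur *et al.* (2013).

The lower bound takes more work, since it must hold for a given perturbation against all joint distributions of shocks. We first show that groups of strategies of very different sizes are served in a fixed order of priority until the available probability runs out. We then show that no random ranking can imitate such a rule closely.

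Section 2 proves the upper bound. Section 3 characterizes the symmetric perturbations which attain it asymptotically. Section 4 studies weighted entropies, and Section 5 returns to games. Section 6 concludes. The Appendix contains two combinatorial lemmas and the proof of the result of Section 4.

## 2. Approximating Deterministic Perturbations by Shocks

There are $n\ge2$ strategies, and $\Delta$ is the simplex in $\mathbf R^n$. For $x\in\Delta$ and a set $T$ of strategies, we write $x_T=\sum_{i\in T}x_i$. Distances are measured in total variation:

$$\|x-y\|=\tfrac12\sum_i|x_i-y_i|=\max_T\,(x_T-y_T).$$

### 2.1 Stochastic Perturbations

A *shock vector* is any random vector $b$ with a density on $\mathbf R^n$. It generates the choice function

$$C^b_i(a)=P(\operatorname{argmax}_j\,(a_j+b_j)=i),\qquad a\in\mathbf R^n.$$

Ties have probability zero, so $C^b$ is continuous.

### 2.2 Separable Perturbations

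A *component* is a $C^2$ function $v:(0,1]\to\mathbf R$ with $v''>0$. We set $v(0)=v(0+)$, which may be $+\infty$. A *separable perturbation* is a sum of components, $V(y)=\sum_i v_i(y_i)$. It generates the choice function

$$C^V(a)=\operatorname{argmax}_{y\in\Delta}\,(y\cdot a-V(y)).$$

We call $V$ *symmetric* if its components are identical. If $v_i'(0+)=-\infty$ for all $i$, then $V$ is *admissible* in the sense of Hofbauer and Sandholm. We do not assume admissibility unless we say so.

Extend $v_i$ to $(0,\infty)$ by setting $v_i'(y)=v_i'(1)+v_i''(1)\ln y$ for $y>1$. Let $\varphi_i:\mathbf R\to[0,\infty)$ be the inverse of $v_i'$, with $\varphi_i(t)=0$ when $t\le v_i'(0+)$. Then $\varphi_i(t)$ is the unique maximizer of $ty-v_i(y)$ over $y\ge0$.

As $\lambda$ increases, the sum $\sum_i\varphi_i(a_i-\lambda)$ falls continuously from $\infty$ to $0$, and it falls strictly while it is positive. Let $\lambda(a)$ be the unique point at which it equals one. Then

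$$C^V_i(a)=\varphi_i(a_i-\lambda(a)).\tag{1}$$

Moreover,

$$\sum_i\varphi_i(a_i-\lambda)\ge1\quad\text{implies that}\quad\lambda(a)\ge\lambda.\tag{2}$$

### 2.3 The Approximation Theorem

We use two measures of how well $V$ can be imitated:

$$d(V)=\inf_b\,\sup_a\,\|C^V(a)-C^b(a)\|,$$

$$\kappa(V)=\sup\{\kappa\ge0:\text{ for some } b,\ C^b_i(a)\ge\kappa\,C^V_i(a)\text{ for all } a\text{ and } i\}.$$

If $C^V=C^b$ for some $b$, then $d(V)=0$ and $\kappa(V)=1$.

For $c>0$, let $g_c(s)=e^{-c(1-s)}-e^{-c}$. When $0<s<1$, this expression is largest at $c=-\ln(1-s)/s$, so that

$$g(s)\equiv\max_{c>0}g_c(s)=s(1-s)^{(1-s)/s}.$$

The function $s-g(s)$ is positive on $(0,1)$ and tends to zero at both endpoints. Its maximum $\delta^*$ is therefore attained at an interior point $s^*\approx0.69$. Let $c^*=-\ln(1-s^*)/s^*\approx1.7$.

The function $s-g_{c^*}(s)$ lies above $s-g(s)$ and touches it at $s^*$, so its derivative vanishes there. Since it is concave,

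$$\max_{0\le s\le1}\,(s-g_{c^*}(s))=\delta^*.\tag{3}$$

**Theorem 2.1:** *Let $V$ be separable and let $c>0$. Let $b_1,\dots,b_n$ be independent, with distribution functions $F_i(t)=\exp(-c\,\varphi_i(-t))$. Then*

$$C^b_T(a)\ge g_c\big(C^V_T(a)\big)\quad\text{for all } a\text{ and } T.$$

*Consequently, $d(V)\le\delta^*$ and $\kappa(V)\ge1/e$.*

*Proof:* Each $F_i$ rises continuously from $0$ to $1$ and is $C^1$ except perhaps at one point, so $b$ has a density. Write $y=C^V(a)$, $\lambda=\lambda(a)$, and $s=y_T$. By (1),

$$P(a_i+b_i\le\lambda)=e^{-cy_i}.$$

A strategy in $T$ is chosen whenever some shocked payoff in $T$ exceeds $\lambda$ and none outside $T$ does. This event has probability $(1-e^{-cs})e^{-c(1-s)}=g_c(s)$.

Taking $c=c^*$ and applying (3) yields $d(V)\le\delta^*$. Taking $c=1$ and noting that $g_1(s)=(e^s-1)/e\ge s/e$ yields $\kappa(V)\ge1/e$. ■

When $V$ is symmetric, these shocks are i.i.d. For entropy they have an extreme value distribution, and the approximation is exact. For $v(y)=-\ln y$ they satisfy $F(t)=e^{-c/t}$ for $t\ge1$, and their density is bounded and strictly positive, as Hofbauer and Sandholm require.

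### 2.4 Sharpness

If the perturbation may be tailored to the number of strategies, distances near $\delta^*$ appear quickly.

**Proposition 2.2:** *Let $1\le j<k\le n$, $s=1-j/k$, and $\eta\in(0,1)$. There is an admissible, symmetric, separable perturbation $V$ on $n$ strategies with*

$$d(V)\ge s-g(s)-\frac{k^2}{2n}-2\eta.$$

*Proof:* Choose a component $v$ with $v'(0+)=-\infty$ and

$$v'(\eta/n)=-\tfrac12,\qquad v'(1/k)=\tfrac12,\qquad v'((1+\eta)/k)=\tfrac32.$$

Given disjoint sets $B$ and $T$ of sizes $j$ and $k-j$, let $a$ equal $2$ on $B$, $1$ on $T$, and $0$ elsewhere. By (2), $\lambda(a)\ge\frac12$. Hence $B$ receives probability at most $j(1+\eta)/k$, and the strategies outside $B\cup T$ receive at most $\eta$. It follows that $C^V_T(a)\ge s-2\eta$.

Now fix a realization of any shock vector $b$, and let $R=\{i:b_i\ge\max_l b_l-1\}$. If some $i\in T$ is the unique best response, then $1+b_i\ge\max_l b_l$, so $i\in R$. Also, $B$ must be disjoint from $R$, since a strategy in $B\cap R$ earns at least $1+\max_l b_l$.

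Order the strategies uniformly at random. Let $B$ consist of the first $j$ and $T$ of the next $k-j$. By Lemma 1 in the Appendix, the probability that $R$ meets $T$ but not $B$ is at most $g(s)+k^2/(2n)$. Averaging over $b$, we find that $C^b_T(a)\le g(s)+k^2/(2n)$ for some choice of $B$ and $T$. ■

Taking $j=1$ and $k=3$ shows that the supremum of $d(V)$ over separable perturbations on $n$ strategies is at least $0.2817-4.5/n$. Taking $k$ of order $n^{1/4}$ and $|s-s^*|\le1/k$ shows that it is $\delta^*-O(n^{-1/2})$.

## 3. Perturbations at the Maximal Distance

Proposition 2.2 says nothing about the perturbations used in applications. We now fix a component $v$ and study the sequence $V_n(y)=\sum_{i=1}^n v(y_i)$.

### 3.1 The Characterization Theorem

For $L>1$, let

$$D_L(y)=v'(y)-v'(y/L).$$

This function is continuous and positive. For entropy it is constant. We call $v$ *entropy-like* if for some $L>1$, $D_L$ is bounded away from both zero and infinity on $(0,1]$.

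**Theorem 3.1:** *Let $v$ be a component.*

(*i*) *If $v$ is not entropy-like, then $\lim_n d(V_n)=\delta^*$ and $\lim_n\kappa(V_n)=1/e$.*

(*ii*) *If $v$ is entropy-like, then $\sup_n d(V_n)<\delta^*$ and $\inf_n\kappa(V_n)>1/e$.*

For Harsanyi's component $v(y)=-\ln y$, we have $D_L(y)=(L-1)/y$. For the Tsallis component $v(y)=y^\gamma/(\gamma(\gamma-1))$ with $\gamma\ne0,1$, the function $D_L(y)$ is proportional to $y^{\gamma-1}$. None of these components is entropy-like.

**Corollary 3.2:** *For the logarithmic perturbation, and for every Tsallis perturbation of index $\gamma\neq 0,1$, including the quadratic one, $d(V_n)\to\delta^*$ and $\kappa(V_n)\to1/e$.*

The proof of part (*i*) has two steps. We first show that a perturbation is hard to imitate if it contains a configuration which we call a hierarchy. We then find hierarchies in $V_n$.

### 3.2 Hierarchies

Let $K\ge k\ge2$ and $\eta\in(0,1)$. A *$(K,k,\eta)$-hierarchy* for a separable perturbation consists of disjoint groups of strategies $G_1,\dots,G_K$, payoffs $a_i$ for their members, and thresholds $\lambda_1>\dots>\lambda_K>0$. The group masses $M_\ell(\lambda)=\sum_{i\in G_\ell}\varphi_i(a_i-\lambda)$ must satisfy

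(H1) $\quad M_\ell(0)\le(1+\eta)/k$ for all $\ell$;

(H2) $\quad M_\ell(\lambda_\ell)\ge1/k$ for all $\ell$;

(H3) $\quad M_\ell(\lambda_{\ell-1})\le\eta/K$ for all $\ell\ge2$.

Thus each group demands a probability of about $1/k$, and continues to do so at values of $\lambda$ at which all later groups have nearly dropped out. If at least $k$ groups are available, the first $k$ of them share nearly all of the probability.

**Proposition 3.3:** *Suppose that $V$ has a $(K,k,\eta)$-hierarchy. Let $1\le j<k$ and $s=1-j/k$. Then*

$$d(V)\ge s-g(s)-2\eta-\frac{2k^2}{\ln K}\qquad\text{and}\qquad(s-2\eta)\,\kappa(V)\le g(s)+\frac{2k^2}{\ln K}.$$

*Proof:* Fix a shock vector $b$, and let $U_\ell=\max_{i\in G_\ell}(a_i+b_i)$. These random variables are almost surely distinct. By Lemma 2 in the Appendix, there is a set $S=\{\ell_1<\ell_2<\cdots\}$ of at least $k$ groups such that

$$P\big(\operatorname{argmax}_{\ell\in S}U_\ell\in\{\ell_{j+1},\dots,\ell_k\}\big)\le g(s)+\frac{2k^2}{\ln K}.\tag{4}$$

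Let $T$ be the union of groups $\ell_{j+1},\dots,\ell_k$. Let the payoff vector $a^t$ agree with $a$ on the groups in $S$ and equal $-t$ elsewhere. As $t\to\infty$, $C^b_T(a^t)$ converges to the left side of (4).

We next bound $C^V_T(a^t)$. By (H2), each of the groups $\ell_1,\dots,\ell_k$ has mass at least $1/k$ at $\lambda_{\ell_k}$. Hence (2) gives $\lambda(a^t)\ge\lambda_{\ell_k}>0$. Equation (1) then limits the probability which $C^V(a^t)$ places outside $T$:

- Groups $\ell_1,\dots,\ell_j$ receive at most $j(1+\eta)/k$ in total, by (H1).
- Each group $\ell>\ell_k$ in $S$ receives at most $\eta/K$, by (H3) and the inequality $\lambda_{\ell_k}\ge\lambda_{\ell-1}$.
- Each remaining strategy $i$ receives at most $\varphi_i(-t)$, which tends to zero.

Therefore $\liminf_{t\to\infty}C^V_T(a^t)\ge s-2\eta$. Since $b$ was arbitrary, comparison with (4) proves both claims. ■

### 3.3 The Proof of Theorem 3.1

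*Part* (*i*). Fix $K$, $k$, and $\eta$. We show that $V_n$ has a $(K,k,\eta)$-hierarchy for all large $n$. Let

$$\theta=\sqrt{1+\eta},\qquad L=2K/\eta>\theta,\qquad\bar y=(\theta^2-\theta)/k.$$

For $y\in(0,\bar y]$, consider a group of $N=\lceil\theta/(ky)\rceil$ strategies, each with payoff $v'(y)$. Since $\theta/k\le Ny\le\theta^2/k$, its mass $M(\lambda)=N\varphi(v'(y)-\lambda)$ satisfies

$$M(0)=Ny\le\frac{1+\eta}{k},\qquad M(D_\theta(y))=\frac{Ny}{\theta}\ge\frac1k,\qquad M(D_L(y))=\frac{Ny}{L}\le\frac\eta K.$$

It is therefore enough to find $y_1,\dots,y_K\in(0,\bar y]$ with

$$D_L(y_\ell)\le D_\theta(y_{\ell-1})\quad\text{for }\ell=2,\dots,K.\tag{5}$$

Indeed, the thresholds $\lambda_\ell=D_\theta(y_\ell)$ then decrease strictly, because $D_\theta<D_L$. The corresponding groups satisfy (H1)–(H3), and they can be chosen disjoint once $n$ is large.

There are two cases. Suppose first that $D_\theta$ is unbounded on $(0,1]$. By continuity it is unbounded on $(0,\bar y]$. We set $y_K=\bar y$ and choose $y_{K-1},\dots,y_1$ in turn to satisfy (5).

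Suppose instead that $D_\theta$ is bounded. If $\theta^m\ge L$, then $D_L(y)\le\sum_{h=0}^{m-1}D_\theta(y/\theta^h)$, so $D_L$ is bounded too. Since $v$ is not entropy-like, $D_L$ has infimum zero on $(0,1]$, and hence on $(0,\bar y]$. We set $y_1=\bar y$ and choose $y_2,\dots,y_K$ in turn to satisfy (5).

Now apply Proposition 3.3, letting first $n\to\infty$, and then $K\to\infty$ and $\eta\to0$. For every rational $s\in(0,1)$, we obtain

$$\liminf_n d(V_n)\ge s-g(s)\qquad\text{and}\qquad\limsup_n\kappa(V_n)\le(1-s)^{(1-s)/s}.$$

Let $s\to s^*$ in the first inequality and $s\to0$ in the second. Together with Theorem 2.1, this proves part (*i*).

*Part* (*ii*). Choose $L>1$ and constants with $0<\underline D\le D_L\le\overline D<\infty$ on $(0,1]$. Our extension of $v$ makes $D_L$ constant on $[L,\infty)$, so after adjusting the constants these bounds hold on $(0,\infty)$. The lower bound implies that $v'(0+)=-\infty$.

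Take the shocks of Theorem 2.1, and again write $y=C^V(a)$, $\lambda=\lambda(a)$, and $s=y_T$. Let $\hat\lambda=\lambda-\overline D$ and $\hat y_i=\varphi(a_i-\hat\lambda)$. Since $v'(\hat y_i)=v'(y_i)+\overline D$,

$$Ly_i\le\hat y_i\le\Lambda y_i,\qquad\text{where }\Lambda=L^{\lceil\overline D/\underline D\rceil}.$$

Consider the event that the best shocked payoff in $T$ lies in $(\hat\lambda,\lambda]$, while none outside $T$ exceeds $\hat\lambda$. This event also leads to a choice in $T$, and it is disjoint from the one used to prove Theorem 2.1. Its probability is

$$e^{-c\sum_i\hat y_i}\big(e^{c(\hat y_T-s)}-1\big)\ge\mu_c\,s,\qquad\text{where }\mu_c=c(L-1)e^{-c\Lambda}>0.$$

Hence $C^b_T(a)\ge g_c(s)+\mu_c s$, with $\mu_c$ independent of $n$. Taking $c=1$ gives $\kappa(V_n)\ge1/e+\mu_1$. Taking $c=c^*$ and using (3) gives

$$d(V_n)\le\max_{0\le s\le1}\,\big(s-g_{c^*}(s)-\mu_{c^*}s\big)<\delta^*.\quad■$$

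### 3.4 Discussion

The lower bound does not depend on the shocks being additive. Suppose that payoffs are held fixed, and that the player maximizes $\sum_i(a_iy_i-v(y_i))$ over the mixtures of a varying menu of strategies, as in Fudenberg, Iijima, and Strzalecki (2015). The proof of Proposition 3.3 uses only the random ranking of the groups. If the strategies with payoff $-t$ are simply deleted, it applies to every probability distribution over rankings. The proof of Theorem 2.1 also applies menu by menu. So $\delta^*$ is likewise the supremum, over these models, of the distance to the set of all random utility models, where distance is measured at the worst menu.

## 4. Weighted Entropies

Entropy generates the logit choice function, which has an exact stochastic derivation. We now allow each strategy its own noise level:

$$V(y)=\sum_i\varepsilon_i\,y_i\ln y_i,\qquad\varepsilon_i>0.$$

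The resulting choice function is the marginal exponential model of Mishra *et al.* (2014). This one family contains both exact cases and asymptotically worst cases.

**Theorem 4.1:** *Let $V$ be a weighted entropy, and let $\varepsilon_{\min}=\min_i\varepsilon_i$.*

(*i*) *If $\sum_i(1-\varepsilon_{\min}/\varepsilon_i)\le2$, then $C^V=C^b$ for some shock vector $b$ with a strictly positive density.*

(*ii*) *If $\sum_i(1-\varepsilon_{\min}/\varepsilon_i)>2$, then $d(V)>0$.*

(*iii*) *If $\varepsilon_i=i!$, then $d(V)\to\delta^*$ and $\kappa(V)\to1/e$ as $n\to\infty$.*

Starting from the logit model, one can therefore raise the noise levels of any two strategies without limit and retain a stochastic derivation. In contrast, if $n\ge4$ and the noise level of a single strategy is lowered, the derivation survives only while that level is at least $(n-3)/(n-1)$ times the common one.

To prove part (*i*), we show that the independent shocks of Theorem 2.1 generate an average of translates of $C^V$, taken over a gamma variable of shape $2$. The stated condition allows this variable to be factored out of the shocks. The shocks which remain generate $C^V$ itself.

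## 5. Evolution and Learning

In a symmetric two-player game with payoff matrix $A$, the two kinds of perturbation define the dynamics

$$\text{(P-}V)\quad\dot x=C^V(Ax)-x,\qquad\qquad\text{(P-}b)\quad\dot x=C^b(Ax)-x.$$

For separable $V$, Theorem 2.1 provides one shock vector for which these vector fields differ by at most $\delta^*$ in every game. It does not bound the distance between their rest points. Our lower bound does carry over to long run behavior, in three of the classes of games studied by Hofbauer and Sandholm.

**Corollary 5.1:** *Suppose that $v$ is not entropy-like, and fix $\eta>0$. For all large $n$ and every shock vector $b$, there are a zero sum game, a potential game, and a strictly supermodular game in each of which every limit point of* (P-$V_n$) *is at distance greater than $\delta^*-\eta$ from every limit point of* (P-$b$).

*Proof:* By Theorem 3.1, when $n$ is large there is for each $b$ a vector $a$ with $\|C^{V_n}(a)-C^b(a)\|>\delta^*-\eta$. Consider the games

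$$A_{ij}=a_i-a_j,\qquad A_{ij}=a_i+a_j,\qquad A_{ij}=a_i+\tau ij\quad(\tau>0),$$

which belong to the three classes in order. For either choice function $C$, solutions satisfy

$$x_t=e^{-t}x_0+\int_0^t e^{u-t}\,C(Ax_u)\,du.$$

Their limit points thus lie in the closed convex hull of $\{C(Ax):x\in\Delta\}$. In the first two games, $Ax-a$ is a constant vector, so this set is $\{C(a)\}$. In the third, it shrinks to $\{C(a)\}$ as $\tau\to0$. ■

In the first two games, choices under stochastic fictitious play are i.i.d. after the first period, so beliefs converge almost surely to these same limits.

## 6. Conclusion

For separable perturbations, Hofbauer and Sandholm's representation theorem has an approximate converse, with optimal constants $\delta^*$ and $1/e$. Independent shocks achieve these constants, and correlation does not improve them. The logarithmic and Tsallis perturbations are asymptotically worst cases.

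The hierarchies behind Theorem 3.1 use very many strategies, and we have not determined how quickly $d(V_n)$ approaches $\delta^*$ for the logarithmic perturbation. Nor have we determined the limiting distance for general entropy-like components, beyond showing that it is less than $\delta^*$.

## Appendix

### A.1 Two Combinatorial Lemmas

In both lemmas, $1\le j<k$ and $s=1-j/k$.

**Lemma 1:** *Suppose that $N$ black or white balls, at least one of them black, are placed in uniformly random order. The probability that the first black ball occupies one of the positions $j+1,\dots,k$ is at most $g(s)+k^2/(2N)$.*

*Proof:* Let $q<1$ be the fraction of white balls, and let $\pi_m$ be the probability that at least $m$ white balls precede the first black one. The probability in question is $\pi_j-\pi_k$.

Removing white balls lowers the fraction of white balls, so $\pi_j\le q^j$. If $k$ balls are drawn with replacement, a repetition occurs with probability at most $k^2/(2N)$, and the probability of drawing $k$ distinct white balls is at most $\pi_k$. Hence $q^k\le\pi_k+k^2/(2N)$, and

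$$\pi_j-\pi_k\le q^j-q^k+\frac{k^2}{2N}.$$

If $q=0$, then $q^j-q^k=0$. Otherwise, writing $q^k=e^{-c}$ gives $q^j-q^k=g_c(s)\le g(s)$. ■

The next lemma shows that no random ranking can concentrate its choices on the same positions of every menu. Its proof averages over menus whose sizes are spread across all orders of magnitude.

**Lemma 2:** *Let $K\ge k$, and let $U_1,\dots,U_K$ be almost surely distinct random variables. There is a set $S=\{\ell_1<\ell_2<\cdots\}\subset\{1,\dots,K\}$ with $|S|\ge k$ such that*

$$P\big(\operatorname{argmax}_{\ell\in S}U_\ell\in\{\ell_{j+1},\dots,\ell_k\}\big)\le g(s)+\frac{2k^2}{\ln K}.$$

*Proof:* For nonempty $S$, call $\operatorname{argmax}_{\ell\in S}U_\ell$ the *winner*, and let $J(S)$ be the number of elements of $S$ with smaller index than the winner. Let $Q(S)=P(j\le J(S)<k)$. We must bound $Q_{\min}=\min_{|S|\ge k}Q(S)$.

Let $H=\sum_{m=1}^K1/m\ge\ln K$. Draw $S$ independently of $U$ by choosing size $m$ with probability $1/(mH)$, and then choosing uniformly among sets of that size. A given set of size $m$ is drawn with probability

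$$\frac{1}{Hm\binom Km}=\frac1H\int_0^1p^m(1-p)^{K-m}\,\frac{dp}{p}.\tag{6}$$

Probabilities can thus be computed by including each index independently with probability $p$, and then integrating against $dp/(Hp)$.

Fix a realization of $U$. Consider the index with the $r$th largest value of $U$, and let $u$ be the number of smaller indices which have smaller values of $U$. This index wins when it is included and the $r-1$ better indices are not. In that case, $J(S)$ counts the included members of the $u$ indices just described. By (6), the probability that this index wins and $j\le J(S)<k$ equals

$$\frac1{rH}\int_0^1r(1-p)^{r-1}\,P\big(j\le\operatorname{Bin}(u,p)<k\big)\,dp.\tag{7}$$

Give independent uniform labels in $[0,1]$ to $r$ black balls and $u$ white balls. The smallest black label has density $r(1-p)^{r-1}$, and given its value $p$, the number of smaller white labels is $\operatorname{Bin}(u,p)$. The integral in (7) is therefore the probability in Lemma 1 with $N=r+u$. It is at most $g(s)+k^2/(2r)$.

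Summing over $r$ and averaging over $U$ yields

$$E\,Q(S)\le g(s)+\frac{k^2}{2H}\sum_{r=1}^K\frac1{r^2}\le g(s)+\frac{k^2}{H}.$$

Finally, $P(|S|<k)\le k/H$. Since $Q_{\min}\le1$,

$$Q_{\min}\le E\,Q(S)+P(|S|<k)\le g(s)+\frac{2k^2}{H}.\quad■$$

### A.2 The Proof of Theorem 4.1

Adding a linear function to $V$ translates the argument of $C^V$, and multiplying $V$ by a positive constant rescales it. Both changes can be absorbed into the shocks. We may therefore take $v_i(y)=\varepsilon_i(y\ln y-y)$ and, after relabeling, $\varepsilon_1=\varepsilon_{\min}=1$. Let

$$\rho_i=1/\varepsilon_i,\qquad\alpha_i=1-\rho_i\in[0,1),\qquad\varepsilon=(\varepsilon_1,\dots,\varepsilon_n).$$

Then $\varphi_i(t)=e^{\rho_it}$.

*Part* (*i*). Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $\beta_i=-\varepsilon_i\ln E_i$. These are the shocks of Theorem 2.1 with $c=1$. We compute $C^\beta$ in two ways.

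Fix $a$. For $m>0$, let $y_i(m)=\varphi_i(a_i-\lambda)$, with $\lambda$ chosen so that $\sum_iy_i(m)=m$. Since $y_i(m)/m=\varphi_i(a_i-\varepsilon_i\ln m-\lambda)$, equation (1) gives $y(m)=m\,C^V(a-\varepsilon\ln m)$. Changing variables and integrating by parts,

$$C^\beta_i(a)=\int_{-\infty}^\infty\varphi_i'(a_i-\lambda)\,e^{-\sum_l\varphi_l(a_l-\lambda)}\,d\lambda=\int_0^\infty e^{-m}\,dy_i(m)=\int_0^\infty e^{-m}y_i(m)\,dm.$$

Thus, if $Z$ has the gamma density $me^{-m}$,

$$C^\beta(a)=E\,C^V(a-\varepsilon\ln Z).\tag{8}$$

For the second computation, we use a size-biased form of the classical factorization of the exponential law through stable laws (see Shanbhag and Sreehari (1977)). For $0<\alpha<1$, let $S_\alpha$ be the positive stable variable with Laplace transform $e^{-u^\alpha}$. It has a strictly positive density on $(0,\infty)$, and $E\,S_\alpha^{-\alpha t}=\Gamma(1+t)/\Gamma(1+\alpha t)$ for $t\ge0$ (Zolotarev (1986)). Let $Y$ have the size-biased law of $S_\alpha^{-\alpha}$, so that

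$$E\,Y^t=\frac{\Gamma(2+t)\,\Gamma(1+\alpha)}{\Gamma(1+\alpha+\alpha t)}=\frac{\Gamma(1+t)\,\Gamma(\alpha)}{\Gamma(\alpha+\alpha t)}.$$

If $W$ is an independent gamma variable of shape $\alpha$, then $E\,(W^\alpha Y)^t=\Gamma(1+t)$. Hence $W^\alpha Y$ is standard exponential.

For each $i$ with $\alpha_i>0$, take such a pair $(W_i,Y_i)$ with parameter $\alpha_i$. For each $i$ with $\alpha_i=0$, let $W_i=0$ and let $Y_i$ be standard exponential, with the convention $0^0=1$. Since $\sum_i\alpha_i\le2$, we can also take a gamma variable $W_0$ of shape $2-\sum_i\alpha_i$, equal to zero if this shape is zero. Let all of these variables be independent, and define

$$Z=W_0+\sum_{i=1}^nW_i,\qquad b_i=-\varepsilon_i\ln\big((W_i/Z)^{\alpha_i}\,Y_i\big).$$

The sum $Z$ is gamma with shape $2$. A sum of independent gamma variables with a common scale is independent of their proportions, so $Z$ is independent of $b$. Conditioning on the $W_i$ shows that $b$ has a strictly positive density.

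We may realize the exponentials as $E_i=W_i^{\alpha_i}Y_i$. Since $\varepsilon_i\alpha_i=\varepsilon_i-1$,

$$\beta_i=b_i-\varepsilon_i\ln Z+\ln Z.$$

The last term is common to all strategies, and so

$$C^\beta(a)=E\,C^b(a-\varepsilon\ln Z).\tag{9}$$

Let $h=C^V-C^b$, which is bounded and continuous. Subtract (9) from (8), replace $a$ by $a+\varepsilon\ln u$, and substitute $x=m/u$ in the resulting integral. This gives

$$\int_0^\infty e^{-ux}\,x\,h(a-\varepsilon\ln x)\,dx=0\qquad\text{for all }u>0.$$

By the uniqueness theorem for Laplace transforms, $h(a-\varepsilon\ln x)=0$ for all $x>0$. Setting $x=1$ shows that $C^V(a)=C^b(a)$.

*Part* (*ii*). We use a higher order version of the sign restriction behind Hofbauer and Sandholm's counterexample. For any shock vector,

$$C^b_{i_0}(a)=E\prod_{l\ne i_0}\mathbf 1\{a_l+b_l<a_{i_0}+b_{i_0}\}.$$

Let $i_0,i_1,\dots,i_m$ be distinct. With $a_{i_0}$ fixed, factor $l$ is a nonincreasing function of $a_l$ alone. So $(-1)^m$ times the mixed difference of $C^b_{i_0}$ over any box in $(a_{i_1},\dots,a_{i_m})$ is nonnegative. These inequalities survive pointwise limits. To prove that $d(V)>0$, it is therefore enough to find a point at which

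$$(-1)^m\frac{\partial^mC^V_{i_0}}{\partial a_{i_1}\cdots\partial a_{i_m}}<0.\tag{10}$$

Let $I=\{i_0,\dots,i_m\}$ be a minimal set with $\sum_{i\in I}\alpha_i>2$. Since $\alpha_1=0$ and each $\alpha_i<1$, we have $1\notin I$, $m\ge2$, and $\sum_{i\in I}\alpha_i<3$. Hence

$$\sigma\equiv\sum_{i\in I}\rho_i\in(m-2,\,m-1).$$

Set $a_1=0$, $z=e^{-\lambda(a)}$, and $w_i=e^{\rho_ia_i}$ for $i\ge2$. Then $C^V_i(a)=w_iz^{\rho_i}$ for $i\ge2$, and

$$z=1-\psi(z),\qquad\text{where }\psi(x)=\sum_{i\ge2}w_ix^{\rho_i}.$$

This equation defines $z$ as an analytic function of $w$ near $w=0$. By Lagrange's inversion formula,

$$z^{\rho_{i_0}}=1+\sum_{r\ge1}\frac{(-1)^r}{r!}\,\frac{d^{r-1}}{dx^{r-1}}\Big[\rho_{i_0}x^{\rho_{i_0}-1}\psi(x)^r\Big]_{x=1}.$$

The monomial $w_{i_1}\cdots w_{i_m}$ occurs only in the term $r=m$. Reading off its coefficient,

$$(-1)^m\frac{\partial^m z^{\rho_{i_0}}}{\partial w_{i_1}\cdots\partial w_{i_m}}\bigg|_{w=0}=\rho_{i_0}\prod_{r=1}^{m-1}(\sigma-r).$$

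The last factor is negative and all others are positive. The left side therefore remains negative at small, strictly positive $w$. Since $\partial/\partial a_i=\rho_iw_i\,\partial/\partial w_i$, inequality (10) follows.

*Part* (*iii*). Fix $K$, $k$, and $\eta$, and let $n\ge K$. Let group $\ell$ consist of the single strategy $i=n+1-\ell$, with payoff $\varepsilon_i\ln((1+\eta)/k)$ and threshold $\lambda_\ell=\varepsilon_i\ln(1+\eta)$. Conditions (H1) and (H2) hold with equality. Since $\varepsilon_{i+1}/\varepsilon_i=i+1$,

$$M_\ell(\lambda_{\ell-1})=\frac{(1+\eta)^{-i}}{k}\le(1+\eta)^{K-n}.$$

Thus (H3) holds for all large $n$. The result follows from Proposition 3.3 and Theorem 2.1, exactly as in the proof of Theorem 3.1(*i*). ■
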